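\documentclass[10pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newcommand{\Rcv}{R^2_{\mathit{cv}}}
\newcommand{\Rnaive}{R^2_{\mathit{naive}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{A note on adjusting $R^2$ exactly under $k$-fold cross-validation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine which cross-validation schemes allow the coefficient of determination ($R^2$) to be adjusted exactly by a formula that does not involve the data. For fixed $k$ and all large sample sizes $n$, we show that $\Theta(n)$ weighted repetitions of $k$-fold cross-validation are necessary and sufficient. If $k$ is an odd prime power, or a power of two up to $2^{127}$, the least number of repetitions is $(1+o(1))\,n/(k-1)$.
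\end{abstract}

\section{Background}

The score $R^2$ compares the squared error of a model with that of the sample mean. Under cross-validation the comparison is uneven, since the sample mean has seen the test points and the model has not. The fair reference is the naive predictor, which returns the mean of the training outputs. Let $\Rcv$ be the score measured against this reference, and let $\Rnaive$ be the standard score of the naive predictor. \v{Z}liobait\.e and Tatti~\cite{ZT} proved that for leave-one-out cross-validation on $n$ points
\begin{equation}\label{eq:adjust}
	\Rcv=\frac{R^2-\Rnaive}{1-\Rnaive}
\end{equation}
with $\Rnaive=1-n^2/(n-1)^2$. The point is that $\Rnaive$ is a constant, so a reported score can be converted without access to the data. We ask when this is possible with larger test sets, and how many models then have to be fitted.

Testing on all subsets of size $p$ is one solution, and Gauran, Ombao and Yu~\cite{GOY} compute the naive error for it. The naive error involves only single points and pairs, so a balanced incomplete block design gives the same value (see, for example,~\cite[Section~2]{Wu}). Such designs were used for cross-validation by Shao~\cite{Shao}. Related work treats inference for out-of-sample $R^2$~\cite{HWM}, the bias caused by shifts of the training mean~\cite{APK}, and the effect of the design on variance~\cite{FK,OS}.

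If a balanced design consists of $r$ partitions into $k$ folds, then $r\ge(n-1)/(k-1)$ by Bose's inequality~\cite{Bose}. Equality is known for special $n$: from affine geometries when $k$ is a prime power and $n=k^d$, and from Hadamard matrices of order $n$ when $k=2$. For arbitrary $n$, one may weight the partitions and apply Carath\'eodory's theorem, as in the work on supports of designs by Wynn~\cite{Wynn} and Foody and Hedayat~\cite{FH}. This gives $O(n^2)$ partitions, and we are not aware of a linear bound valid for all $n$. For $4\mid n$, Young~\cite{Young} recently constructed $n-O(n^{3/4})$ orthogonal sign vectors of length $n$. That is the packing counterpart of our problem for $k=2$. It does not supply an exact adjustment, which needs at least $n-1$ partitions.

\section{Cross-validated $R^2$ for general splits}

Let $y_1,\dots,y_n$ be the outputs, where $n\ge3$, and let $\bar y$ be their mean. A \emph{scheme} is a finite list of test sets $T$, which are nonempty proper subsets of $[n]=\{1,\dots,n\}$, with weights $w_T>0$ scaled so that $\sum_T w_T|T|=n$. For each $T$ a model is trained on the points outside $T$. Write $\hat y_{i,T}$ for its predictions and $\bar y_T$ for the mean of the outputs \emph{outside} $T$. Put
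\[
	A=\sum_T w_T\sum_{i\in T}(y_i-\hat y_{i,T})^2,\qquad
	B=\sum_{i}(y_i-\bar y)^2,\qquad
	C=\sum_T w_T\sum_{i\in T}(y_i-\bar y_T)^2,
\]
and define $R^2=1-A/B$, $\Rcv=1-A/C$ and $\Rnaive=1-C/B$. Eq.~(\ref{eq:adjust}) then holds whenever $B,C>0$. We call a scheme \emph{exact} if $\Rnaive$ does not depend on the data, that is, if $C=\alpha B$ for some constant $\alpha$ and all $y$.

We give a necessary and sufficient condition for exactness, and show that every exact scheme has
\begin{equation}\label{eq:naive}
	\Rnaive=-\frac1{n-1}\Bigl(1+\sum_T\frac{w_T|T|}{n-|T|}\Bigr).
\end{equation}
Test sets of size one give the result of~\cite{ZT}. Test sets of size $n/k$ give
\[
	\Rnaive=-\frac{2k-1}{(k-1)(n-1)}.
\]

In a \emph{$k$-fold scheme with $r$ repetitions}, the test sets are the folds of $r$ partitions of $[n]$, each into $k$ folds whose sizes differ by at most one. Let $r_k(n)$ be the least $r$ for which there is an exact scheme of this kind. For example, $r_5(25)=6$: the six parallel classes of the affine plane of order five, equally weighted, give $\Rnaive=-3/32$ on every dataset.

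Call $k$ \emph{good} if it is an odd prime power, or a power of two such that some Mersenne prime is at least $k-1$. Since $2^{127}-1$ is prime, every prime power up to $2^{127}$ is good. Our main result is that, as $n\to\infty$ through all integers,
\[
	r_k(n)=\Theta(n)\quad\text{for every }k\ge2,
	\qquad
	r_k(n)=(1+o(1))\,\frac{n}{k-1}\quad\text{for good }k.
\]
So for good $k$, Bose's bound is asymptotically attained with no arithmetic condition on $n$, not even $k\mid n$. The result is for fixed $k$ and large $n$, and it uses unequal weights. For the other values of $k$, such as $6$ and $10$, our upper and lower bounds differ by a factor of $2k$, and we leave the constant open.

The proofs follow. We begin with the criterion, continue with the lower bound, and finish with the construction.

\section{Why this works}

Let $d_i=\sum_{T\ni i}w_T$ be the total weight with which point $i$ is tested, so that $\sum_i d_i=n$. Write $\ee_i$ for a standard basis vector, $\one$ for the all-ones vector, and
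\[
	y(T)=\sum_{i\in T}y_i,\qquad \gamma_p=\frac{2n-p}{(n-p)^2}.
\]

\begin{proposition}\label{prop:criterion}
A scheme is exact with constant $\alpha$ if and only if
\begin{equation}\label{eq:criterion}
	d_i+d_j+\sum_{T:\,|T\cap\{i,j\}|=1}w_T\gamma_{|T|}=2\alpha\qquad\text{for all }i\ne j.
\end{equation}
In that case Eq.~(\ref{eq:naive}) holds. If all test sets have size $p$ and $n\ne(n-p)(n-p+1)$, then the scheme is exact if and only if it is a weighted balanced design: every $d_i$ equals $1$, and $\lambda_{ij}=\sum_{T\ni i,j}w_T$ is the same for all $i\neq j$.
\end{proposition}

\begin{proof}
As in~\cite{ZT}, we may centre the outputs, because $B$ and $C$ are translation invariant. Then $\bar y_T=-y(T)/(n-|T|)$, and expanding the squares gives
\begin{equation}\label{eq:form}
	C=\sum_i d_iy_i^2+\sum_T w_T\gamma_{|T|}\,y(T)^2.
\end{equation}
A quadratic form vanishes if it vanishes on a basis and on the differences of basis vectors. The vectors $\ee_i-\ee_n$ are a basis of the centred vectors. Hence exactness is equivalent to $C=\alpha B$ for all $y=\ee_i-\ee_j$, which is Eq.~(\ref{eq:criterion}).

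Sum Eq.~(\ref{eq:criterion}) over unordered pairs. Since $\gamma_p\,p(n-p)=p+np/(n-p)$, we get
\[
	n(n-1)+n+n\sum_T\frac{w_T|T|}{n-|T|}=\alpha\,n(n-1),
\]
and Eq.~(\ref{eq:naive}) follows from $\Rnaive=1-\alpha$.

If all sizes equal $p$, then Eq.~(\ref{eq:criterion}) reads $(1+\gamma_p)(d_i+d_j)-2\gamma_p\lambda_{ij}=2\alpha$, so a balanced design is exact. Conversely, sum this equation over $j\ne i$, using $\sum_{j\ne i}\lambda_{ij}=(p-1)d_i$. The result is a linear equation for $d_i$ that is the same for every $i$. The coefficient of $d_i$ is
\[
	n-2+\gamma_p(n-2p)=\frac{n\,\bigl((n-p)(n-p+1)-n\bigr)}{(n-p)^2}\ne0.
\]
Thus all $d_i$ are equal, and then so are all $\lambda_{ij}$.
\end{proof}

The lower bound extends the rank argument for the inequalities of Fisher and Bose to arbitrary sizes and weights. It does not assume that the $d_i$ are equal.

\begin{proposition}\label{prop:lower}
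Every exact scheme has at least $n-1$ distinct test sets. Moreover, $r_k(n)\ge(n-1)/(k-1)$.
\end{proposition}

\begin{proof}
For $y=\ee_i$ we have $B=(n-1)/n$ and $C\ge d_i$, since $\bar y_T=0$ whenever $i\in T$. As $\alpha>0$, this gives $d_i<\alpha$ for all $i$. If some $y\ne0$ were orthogonal to $\one$ and to the indicators of all test sets, then Eq.~(\ref{eq:form}) would give $C=\sum_i d_iy_i^2<\alpha B$. Therefore $\one$ and the indicators span $\mathbb R^n$. A test set adds at most one dimension to the span of $\one$, and a partition adds at most $k-1$.
\end{proof}

\begin{theorem}\label{thm:main}
Fix $k\ge2$. Let $c_k=1$ if $k$ is good and $c_k=2k$ otherwise. As $n\to\infty$,
\[
	\frac{n-1}{k-1}\le r_k(n)\le(c_k+o(1))\,\frac{n}{k-1}.
\]
The upper bound is achieved with $d_i=1$ for all $i$. If $k\mid n$, it is achieved by the distinct parallel classes of a resolvable balanced incomplete block design, weighted by their multiplicities.
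\end{theorem}

When $n$ is a power of $k$, one can nest the points in cells of sizes $1,k,k^2,\dots$ and treat each scale with a difference matrix, an idea that goes back to Bose and Bush~\cite{BB}. For general $n$ some points are left over at every scale. We set aside a polylogarithmic number of cells of each size to absorb them. We then distribute these cells among the folds so that the first two moments of the fold counts are exactly right. This is Lemma~\ref{lem:counts}, the main step.

Two standard tools come first. One is built from Paley's character construction and from Kronecker products of generalized Hadamard matrices. The other is a variant of Madow's systematic sampling~\cite{Madow}.

\begin{lemma}\label{lem:shifts}
Fix $c>c_k$. There are an abelian group $G$ of order $k$ and constants $s,c'$ with the following property. For every $g\ge0$ there are $M\ge1$ with $sM\le cg+c'$ and functions $D_1,\dots,D_g\colon[M]\times[s]\to G$ such that
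\begin{enumerate}
\item[(i)] for $b\ne b'$ and uniform $(a,z)$, the difference $D_b(a,z)-D_{b'}(a,z)$ is uniform on $G$;
\item[(ii)] for every fixed $b$ and $a$, and uniform $z$, the value $D_b(a,z)$ is uniform on $G$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $k$ is not good. Take $G=\mathbb Z_k$ and $s=2k$. Let $q\ge g$ be the least prime with $q\equiv1\pmod k$. By the prime number theorem for arithmetic progressions, $q=g+o(g)$. Choose a surjective homomorphism $\chi\colon\mathbb F_q^*\to\mathbb Z_k$. For $b\in\mathbb F_q$, $a\in\mathbb F_q\cup\{\infty\}$ and $z\in[2k]$, put
\[
	D_b(a,z)=\begin{cases}
	\chi(b-a)+\lceil z/2\rceil & \text{if }a\ne b,\infty,\\
	\lceil z/2\rceil & \text{if }a=\infty,\\
	-\lfloor z/2\rfloor & \text{if }a=b.
	\end{cases}
\]
Each of $\lceil z/2\rceil$, $\lfloor z/2\rfloor$ and their sum $z$ is uniform modulo $k$. This proves (ii), and shows that $D_b-D_{b'}$ is uniform when $a=b$ or $a=b'$. For the other $q-1$ values of $a$, the difference is $\chi\bigl((b-a)/(b'-a)\bigr)$, with the ratio read as $1$ at $a=\infty$. The ratio takes each value in $\mathbb F_q^*$ once, which proves (i). Keep $g$ of these functions. We have $sM=2k(q+1)=(2k+o(1))g$.

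Now let $k$ be good, and let $G$ be the additive group of $\mathbb F_k$. A \emph{generalized Hadamard matrix} is a square matrix over $G$ in which the difference of any two distinct rows contains each element equally often. The multiplication table of $\mathbb F_k$ is one, of order $k$. We use two published existence results.
\begin{itemize}
\item If $k$ is an odd prime power, there is one of order $2k$ over $G$~\cite{Jungnickel}.
\item If $Q$ and $Q-1$ are prime powers, there is one of order $Q(Q-1)$ over the additive group of $\mathbb F_Q$~\cite{Seberry}.
\end{itemize}
For even $k$, apply the second result with a Mersenne prime $Q-1\ge k-1$, and map the entries onto $G$ by a homomorphism. In either case we have an order $m$ such that $\log m/\log k$ is irrational.

If $H$ and $H'$ are generalized Hadamard matrices, then so is the matrix with entry $H(x,a)+H'(x',z)$ in row $(x,x')$ and column $(a,z)$. Indeed, a difference of two rows is a sum of two independent terms, at least one of them uniform. Hence all numbers $k^im^j>1$ with $i,j\ge0$ are orders. The positive multiples of $\log m$ are dense modulo $\log k$, so the ratio of consecutive orders tends to $1$.

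Fix a matrix $H'$ of order $s$ with $s/(s-1)<c$. Subtract its first row from all rows and delete that row. The remaining $s-1$ rows are uniform, and so are their differences. Take $H$ of the least order $M\ge g/(s-1)$, and let the $D_b$ be any $g$ of the functions $H(x,a)+H'(x',z)$. Both properties hold, and $sM=(s/(s-1)+o(1))g$.
\end{proof}

\begin{lemma}\label{lem:round}
Let $x\in\mathbb R^k$ have an integer sum of entries, and let $\sigma\ge k$. There is a random $X\in\mathbb Z^k$, always with the same sum of entries as $x$, such that
\[
	\E X=x,\qquad \E\norm{X-x}^2=\sigma,\qquad \norm{X-x}_\infty\le\sqrt\sigma+2.
\]
\end{lemma}

\begin{proof}
Take $\xi$ uniform on $[0,1)$ and put
\[
	X'_\ell=\lfloor x_1+\dots+x_\ell+\xi\rfloor-\lfloor x_1+\dots+x_{\ell-1}+\xi\rfloor.
\]
Then $X'$ has the required sum and mean, and $\norm{X'-x}_\infty<1$. In particular $\sigma'=\E\norm{X'-x}^2\le k$. Independently, let $Z$ take each of the values $\pm\lceil\sqrt\sigma\rceil$ with probability $(\sigma-\sigma')/(4\lceil\sqrt\sigma\rceil^2)$, and the value $0$ otherwise. Take $X=X'+Z(\ee_1-\ee_2)$.
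\end{proof}

From now on $c$ and $G$ are fixed and $n$ is large. Implied constants depend only on $k$ and $c$. We label the folds by the elements of $G$, and fix fold sizes $\pp=(p_\ell)_{\ell\in G}$ with sum $n$, each equal to $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$. In a uniformly random labelling with these sizes, two given points have the same label with probability
\[
	\kappa=\frac{\sum_\ell p_\ell(p_\ell-1)}{n(n-1)}=\frac1k+O(1/n).
\]

Let $h=\lceil\log^3n\rceil$, and let $J$ be the largest integer with $h(1+k+\dots+k^J)\le n$. Then $J=O(\log n)$ and $k^J\le n/h$. The remainder is less than $hk^{J+1}$, so it can be written as $\sum_{j=0}^Jb_jk^j$ with integers $0\le b_j<k$ for $j<J$ and $0\le b_J<hk$. Divide $[n]$ into \emph{parts} $V_0,\dots,V_J$ of sizes $n_j=(h+b_j)k^j$, and write $m_j=n_0+\dots+n_j$. Both $n_j$ and $m_j$ are $\Theta(hk^j)$.

Define $u_0=1$, $u_{J+1}=0$, and
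\begin{equation}\label{eq:levels}
	u_{j+1}=\kappa-\frac{1-u_j}{k}\qquad(0\le j<J).
\end{equation}
By induction, $|u_j-k^{-j}|\le2|\kappa-1/k|=O(k^{-j}/h)$ for $j\le J$. Hence $u_j$ and $u_j-u_{j+1}$ are positive and $\Theta(k^{-j})$ for $0\le j\le J$. We can therefore take a random \emph{level} $\tau\in\{0,\dots,J\}$ with $\Pr(\tau\ge j)=u_j$.

The vector $N_j$ in the next lemma will count the labels in $V_j$. A condition in square brackets denotes its indicator.

\begin{lemma}\label{lem:counts}
There are random vectors $N_0,\dots,N_J\in\mathbb Z_{\ge0}^G$, defined jointly with $\tau$, such that
\begin{enumerate}
\item[(a)] the entries of $N_j$ sum to $n_j$, and $N_0+\dots+N_J=\pp$;
\item[(b)] if $j>\tau$ then $N_j=(n_j/k)\one$, and if $j\le\tau$ then $k^j$ divides every entry of $N_j$;
\item[(c)] $\E N_j=n_j\pp/n$ and $\E\langle N_j,N_{j'}\rangle=\kappa\,n_jn_{j'}+(1-\kappa)\,n_j\,[j=j']$.
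\end{enumerate}
\end{lemma}

\begin{proof}
We first restate (c). For any vectors $N_0,\dots,N_J$ with sum $\pp$, put
\[
	S_j=\pp-\sum_{j'>j}N_{j'},\qquad \Delta_j=N_j-\frac{n_j}{m_j}S_j.
\]
Then $S_J=\pp$ and $N_0=S_0$, and for $1\le j\le J$
\begin{equation}\label{eq:steps}
	\frac{N_j}{n_j}=\frac{S_j}{m_j}+\frac{\Delta_j}{n_j},\qquad
	\frac{S_{j-1}}{m_{j-1}}=\frac{S_j}{m_j}-\frac{\Delta_j}{m_{j-1}}.
\end{equation}
So $N_j-n_j\pp/n$ is a linear combination of $\Delta_1,\dots,\Delta_J$ with fixed scalar coefficients.

The counts of a uniformly random labelling $f$ with sizes $\pp$ satisfy (c). For these counts $\Delta_j=\sum_ix^{(j)}_i\ee_{f(i)}$, where
\[
	x^{(j)}=\one_{V_j}-\frac{n_j}{m_j}\one_{V_0\cup\dots\cup V_j}.
\]
The vectors $x^{(1)},\dots,x^{(J)}$ are centred and mutually orthogonal. Thus, for $1\le j,j'\le J$,
\begin{equation}\label{eq:target}
	\E\Delta_j=0,\qquad \E\langle\Delta_j,\Delta_{j'}\rangle=v_j\,[j=j'],
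\end{equation}
where $v_j=(1-\kappa)\norm{x^{(j)}}^2=(1-\kappa)n_jm_{j-1}/m_j=\Theta(hk^j)$. By Eq.~(\ref{eq:steps}), these moments determine those in (c). Hence any random vectors with sum $\pp$ that satisfy Eq.~(\ref{eq:target}) also satisfy (c).

For $1\le j\le J$ define
\[
	\delta_j=-\frac{n_j}{m_j}\Bigl(\pp-\frac nk\one\Bigr),\qquad
	\mu_j=-\frac{1-u_j}{u_j-u_{j+1}}\,\delta_j.
\]
The entries of each of these vectors sum to zero, and $\norm{\delta_j}=O(1)$, $\norm{\mu_j}=O(k^j)$. Define $\sigma_j$ by
\begin{equation}\label{eq:sigma}
	(1-u_j)\norm{\delta_j}^2+(u_j-u_{j+1})\norm{\mu_j}^2+u_jk^{2j}\sigma_j=v_j.
\end{equation}
The first two terms are $O(k^j)$, so $\sigma_j=\Theta(h)$. In particular $\sigma_j\ge k$.

Draw $\tau$, and then draw $N_J,\dots,N_1$ in this order. Note that $S_j$ is known before $N_j$ is drawn, and that its entries sum to $m_j$.
\begin{itemize}
\item If $\tau<j$, put $N_j=(n_j/k)\one$. The same rule was used in all previous steps, so $S_j=\pp-((n-m_j)/k)\one$ and $\Delta_j=\delta_j$.
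\item If $\tau\ge j$, put $N_j=k^jX$, where $X$ is drawn afresh from Lemma~\ref{lem:round} with
\[
	x=k^{-j}\Bigl(\frac{n_j}{m_j}S_j+[\tau=j]\,\mu_j\Bigr),\qquad\sigma=\sigma_j.
\]
The lemma applies because the entries of $x$ sum to the integer $n_j/k^j$.
\end{itemize}
Finally put $N_0=S_0$. These are integer vectors satisfying (a) and (b).

To check Eq.~(\ref{eq:target}), condition on $\max(\tau,j)$ and $N_{j+1},\dots,N_J$. If $\tau>j$, then $\Delta_j$ has conditional mean zero by construction. On the event $\tau\le j$ all the conditioning variables are constant, and
\[
	\E\bigl(\Delta_j\,[\tau\le j]\bigr)=(1-u_j)\delta_j+(u_j-u_{j+1})\mu_j=0.
\]
So the conditional mean is always zero. The conditioning determines $\Delta_{j'}$ for $j'>j$, which gives $\E\Delta_j=0$ and $\E\langle\Delta_j,\Delta_{j'}\rangle=0$. Also, $\E\norm{\Delta_j}^2$ is the left side of Eq.~(\ref{eq:sigma}), and so equals $v_j$. This proves (c).

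It remains to check that no entry is negative. In every case $\norm{\Delta_j}_\infty=O(k^j\sqrt h)$. By Eq.~(\ref{eq:steps}), for every $j$ and every outcome,
\[
	\norm{N_j/n_j-\pp/n}_\infty=O(J/\sqrt h)=o(1).
\]
The entries of $\pp/n$ tend to $1/k$, so all entries of $N_j$ are positive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound is Proposition~\ref{prop:lower}. We prove the upper bound in four steps.

\emph{Step 1: from labellings to schemes.}
Suppose that a random labelling $f\colon[n]\to G$ always has fold sizes $\pp$, and that
\begin{equation}\label{eq:goal}
	\Pr(f(i)=\ell)=p_\ell/n,\qquad\Pr(f(i)=f(i'))=\kappa
\end{equation}
for all $\ell$ and all $i\ne i'$. For each possible value $\varphi$ of $f$, give the fold $\varphi^{-1}(\ell)$ the weight $\theta\Pr(f=\varphi)/\gamma_{p_\ell}$, where $\theta$ is the normalizing constant. Then $d_i=\theta\sum_\ell p_\ell/(n\gamma_{p_\ell})$ does not depend on $i$, so $d_i=1$. For centred $y$, Eq.~(\ref{eq:form}) gives
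\[
	C=B+\theta\sum_{i,i'}y_iy_{i'}\Pr(f(i)=f(i'))=\bigl(1+\theta(1-\kappa)\bigr)B.
\]
The scheme is exact. It is therefore enough to find such an $f$ with few possible values.

\emph{Step 2: a labelling.}
Cut each part $V_j$ into $h+b_j$ \emph{units} of size $k^j$. Cut each unit into $k$ equal children, indexed by $G$, and continue in the same way down to single points. A unit or a descendant of a unit is called an \emph{$e$-cell} if it has size $k^e$.

Draw $\tau=t$ and $N_0,\dots,N_J$ from Lemma~\ref{lem:counts}. Call $V_j$ \emph{low} if $j\le t$ and \emph{high} otherwise. Given these draws, label the parts independently.
\begin{itemize}
\item In a low part $V_j$, assign labels to whole units uniformly at random, subject to the point counts being $N_j$. This is possible by (b).
\item Number the $(t+1)$-cells of the high parts $1,\dots,g_t$, where $g_t\le n/k^{t+1}$. Draw independent uniform shifts $D_1,\dots,D_{g_t}\in G$. Give the label $\ell+D_b$ to all points in child $\ell$ of cell $b$.
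\end{itemize}
In both cases the counts in $V_j$ are $N_j$, so the fold sizes are $\pp$.

\emph{Step 3: checking Eq.~(\ref{eq:goal}).}
Given $\tau$ and the counts, the label of a point in $V_j$ has distribution $N_j/n_j$. The first equation in~(\ref{eq:goal}) follows from (c). For the second there are three kinds of pairs.

Suppose that $i\ne i'$ lie in the same unit, and that the smallest cell containing both is an $(e+1)$-cell. If $\tau>e$, their labels agree. If $\tau=e$, they lie in different children of one numbered cell, so their labels differ. If $\tau<e$, they lie in different numbered cells, so their labels agree with probability $1/k$. The total probability is $u_{e+1}+(1-u_e)/k$, which is $\kappa$ by Eq.~(\ref{eq:levels}).

Suppose that $i\in V_j$ and $i'\in V_{j'}$ with $j\ne j'$. By conditional independence and (c), the probability is $\E\langle N_j,N_{j'}\rangle/(n_jn_{j'})=\kappa$.

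Suppose that $i$ and $i'$ lie in different units of $V_j$. Given $\tau$ and the counts, all such pairs have the same probability of agreement: by symmetry if $V_j$ is low, and because it is $1/k$ if $V_j$ is high. So they also share an unconditional probability $\kappa_j$. Summing over all ordered pairs of distinct points in $V_j$ and using (c),
\[
	\sum_{i\ne i'}\Pr(f(i)=f(i'))=\E\norm{N_j}^2-n_j=\kappa\,n_j(n_j-1).
\]
Each pair within a unit contributes $\kappa$ to this sum. Hence $\kappa_j=\kappa$.

\emph{Step 4: reducing the number of values.}
Fix $t$ and condition on $\tau=t$. We change the law of $f$ while keeping the conditional probabilities of all events $f(i)=\ell$ and $f(i)=f(i')$. This preserves Eq.~(\ref{eq:goal}).

Let $F$ be the restriction of $f$ to the low parts. It is determined by the labels of $U=O(Jh)=O(\log^4n)$ units. Consider the vector of indicators that a given unit has a given label, and that two given units have equal labels. Its dimension is at most $kU+U^2$. By Carath\'eodory's theorem, we can keep its mean while restricting $F$ to $L\le kU+U^2+1=O(\log^8n)$ of its possible values.

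Apply Lemma~\ref{lem:shifts} with $g=g_t$. Divide $[0,1)$ into $M$ equal intervals. Separately, divide it into $L$ intervals whose lengths are the new probabilities of the values of $F$. One uniform point of $[0,1)$ now selects both a uniform $a\in[M]$ and a value of $F$, and the pair $(a,F)$ has at most $M+L$ possible values. Draw $z\in[s]$ uniformly and independently, and use the shifts $D_b(a,z)$ in the high parts.

The fold sizes are still $\pp$, because the counts in the high parts do not depend on the shifts. Probabilities involving only low points are unchanged. By (ii), a high point has a uniform label given $F$, so it agrees with any low point with probability $1/k$, as before. By (i), points in different numbered cells also agree with probability $1/k$, as before. Within a numbered cell, agreement does not depend on the shift.

At level $t$ the new labelling has at most $s(M+L)\le cg_t+O(\log^8n)$ values. Summing over the levels and using Step~1,
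\[
	r_k(n)\le\sum_{t=0}^J\Bigl(\frac{cn}{k^{t+1}}+O(\log^8n)\Bigr)\le\frac{cn}{k-1}+O(\log^9n).
\]
Since $c>c_k$ was arbitrary, the upper bound follows.

Finally, let $k\mid n$. The distributions on the chosen labellings that satisfy Eq.~(\ref{eq:goal}) form a nonempty rational polytope, so one of them is rational. Clear its denominators and repeat the partitions accordingly. Every pair of points then shares a fold equally often, which makes the list a resolvable balanced incomplete block design.
\end{proof}

\begin{thebibliography}{99}

\bibitem{APK} G.~I. Austin, I.~Pe'er and T.~Korem. Distributional bias compromises leave-one-out cross-validation. arXiv:2406.01652, 2024.

\bibitem{Bose} R.~C. Bose. A note on the resolvability of balanced incomplete block designs. \emph{Sankhy\=a}, 6:105--110, 1942.

\bibitem{BB} R.~C. Bose and K.~A. Bush. Orthogonal arrays of strength two and three. \emph{Ann. Math. Statist.}, 23:508--524, 1952.

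\bibitem{FH} W.~Foody and A.~Hedayat. On theory and applications of BIB designs with repeated blocks. \emph{Ann. Statist.}, 5:932--945, 1977.

\bibitem{FK} M.~Fuchs and N.~Krautenbacher. Minimization and estimation of the variance of prediction errors for cross-validation designs. \emph{J. Stat. Theory Pract.}, 10:420--443, 2016.

\bibitem{GOY} I.~I. Gauran, H.~Ombao and Z.~Yu. Predictive performance test based on the exhaustive nested cross-validation for high-dimensional data. arXiv:2408.03138, 2024.

\bibitem{HWM} S.~Hawinkel, W.~Waegeman and S.~Maere. The out-of-sample $R^2$: estimation and inference. arXiv:2302.05131, 2023.

\bibitem{Jungnickel} D.~Jungnickel. On difference matrices, resolvable transversal designs and generalized Hadamard matrices. \emph{Math. Z.}, 167:49--60, 1979.

\bibitem{Madow} W.~G. Madow. On the theory of systematic sampling, II. \emph{Ann. Math. Statist.}, 20:333--354, 1949.

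\bibitem{OS} N.~S. O'Connell and J.~L. Speiser. A theory of cross-validation variance. arXiv:2611.14463, 2026.

\bibitem{Seberry} J.~Seberry. A construction for generalized Hadamard matrices. \emph{J. Statist. Plann. Inference}, 4:365--368, 1980.

\bibitem{Shao} J.~Shao. Linear model selection by cross-validation. \emph{J. Amer. Statist. Assoc.}, 88:486--494, 1993.

\bibitem{Wu} D.~Wu. When does lower variance mean fewer ranking reversals in grouped cross-validation? arXiv:2612.47677, 2026.

\bibitem{Wynn} H.~P. Wynn. Convex sets of finite population plans. \emph{Ann. Statist.}, 5:414--418, 1977.

\bibitem{Young} C.~Young. An asymptotic form of the Hadamard conjecture. arXiv:2612.12372, 2026.

\bibitem{ZT} I.~\v{Z}liobait\.e and N.~Tatti. A note on adjusting $R^2$ for using with cross-validation. arXiv:1605.01703, 2016.

\end{thebibliography}

\end{document}
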